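\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.8cm]{geometry}
\DeclareMathOperator{\dive}{div}
\def\eps{\varepsilon}
\def\O{\Omega}
\def\R{\mathbb{R}}
\def\A{\mathcal{A}}
\def\C{\mathcal{C}}
\def\SC{\mathcal{S}}
\def\F{\mathcal{F}}
\def\HH{\mathcal{H}}
\def\pa{\partial}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}

\title[Thin optimal shapes are not convex]{Thin optimal shapes for P\'olya's inequalities are not convex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compare convex and simply connected planar sets in two problems with prescribed area and perimeter: minimizing the torsional rigidity and maximizing the first Dirichlet eigenvalue. The sharp constants in P\'olya's inequalities are the same for the two classes. We prove that nevertheless, when the isoperimetric ratio is large, no convex set is optimal among simply connected ones, and we find the exact order of the gap. As a consequence, the simply connected minimizers of $P(\O)T^q(\O)|\O|^{-2q-1/2}$ obtained by Briani, Buttazzo and Prinari are not convex when $q$ is close to $1/2$. The main tool is a rigidity theorem: the convex sets whose torsion function satisfies $\kappa+b|\nabla u|^2=a$ on the boundary have an isoperimetric ratio bounded independently of $a$ and $b$.
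\end{abstract}

\maketitle

\section{Introduction}\label{sintro}

For a bounded simply connected Lipschitz set $\O\subset\R^2$, two classical inequalities of P\'olya \cite{Po} estimate the torsional rigidity $T(\O)$ and the first Dirichlet eigenvalue $\lambda(\O)$ in terms of area and perimeter:
\begin{equation}\label{polya}
T(\O)\ge\frac13\,\frac{|\O|^3}{P^2(\O)},\qquad \lambda(\O)\le\frac{\pi^2}4\,\frac{P^2(\O)}{|\O|^2}.
\end{equation}
Both constants are approached by long rectangles. To obtain optimal shapes, one can prescribe both the area and the perimeter, or minimize
$$F_q(\O)=\frac{P(\O)T^q(\O)}{|\O|^{2q+1/2}},\qquad 0<q<1/2.$$
Briani, Buttazzo and Prinari proved that $F_q$ has a minimizer among convex sets \cite{BBP1}, and a relaxed minimizer among sets with at most $k$ holes \cite{BBP2}. They also observed that at $q=1/2$ the infimum is the same for convex sets and for $k=0,1$.

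This paper asks whether the convex problem and the simply connected problem are really the same. There are reasons to expect so. Their values agree at $q=1/2$, the disc solves both for small $q$, and the method of interior parallels, on which \eqref{polya} and its refinement by Payne and Weinberger \cite{PW} are based, gives the same bounds in both classes. For the eigenvalue, Ftouhi and Lamboley \cite{FL} studied the Blaschke--Santal\'o diagram of $(P,\lambda,|\cdot|)$ on convex sets. The question whether simply connected sets have the same upper boundary in this diagram goes back, as far as we know, to their work. Remainder terms for \eqref{polya} in the convex class can be found in \cite{AGS}.

We show that the answer is negative for both functionals. Every sufficiently elongated convex set is improved by a simply connected set with the same area and perimeter, and the gain is of the same order as the first correction to \eqref{polya}.

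For the eigenvalue we compute this correction in the convex class and then beat it by a bar with enlarged ends. For the torsional rigidity we know neither the best convex shape nor its energy, so we argue differently:
\begin{itemize}
\item[-] we look at a sequence of long convex sets near one of their ends;
\item[-] we show that, unless the sets can be improved by a fixed amount, the limit solves an overdetermined problem involving the curvature;
\item[-] we prove that no convex half-infinite set of bounded width solves this problem.
\end{itemize}
The last step is the main one. It uses the stress tensor of the problem and requires no regularity beyond convexity.

Section \ref{spre} fixes the notation and lists the results. Section \ref{svar} contains uniform estimates for deformations of long convex sets. In Section \ref{srig} we prove the rigidity results (Theorems \ref{theo.liou} and \ref{theo.bdd}). In Section \ref{smain} we apply them to the optimization problems (Theorem \ref{theo.gap} and Corollary \ref{coro.gap}), and we treat the eigenvalue (Theorem \ref{theo.eig}).

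\section{Preliminaries}\label{spre}

For a bounded open set $\O\subset\R^2$ we have
\begin{equation}\label{vartor}
T(\O)=\max_{v\in H^1_0(\O)}\int_\O\big(2v-|\nabla v|^2\big),\qquad
\lambda(\O)=\min_{v\in H^1_0(\O)\setminus\{0\}}\frac{\int_\O|\nabla v|^2}{\int_\O v^2}.
\end{equation}
The maximum is attained by the torsion function $u$, which solves $-\Delta u=1$ and satisfies $T(\O)=\int u=\int|\nabla u|^2$. The letters $c,C$ denote positive constants that may change from line to line.

Following \cite{BBP2}, let $\A_k$ be the class of nonempty bounded open sets whose complement has at most $k$ bounded components. Let $m_{q,k}$ be the infimum of $F_q$ over the Lipschitz sets in $\A_k$, and $m_{q,convex}$ its infimum over convex sets. The relaxed functional $\F_{q,k}$ of \cite{BBP2} agrees with $F_q$ on Lipschitz sets and has infimum $m_{q,k}$, which is attained if $q<1/2$ (Corollary 5.7 and Theorem 5.9 there). We write $\SC$ for the class of Lipschitz sets in $\A_0$.

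We define two scaling free quantities $L(\O)$ and $\gamma(\O)$ by
$$L(\O)=\frac{P^2(\O)}{|\O|},\qquad T(\O)=\frac{|\O|^3}{3P^2(\O)}+\gamma(\O)\frac{|\O|^4}{P^4(\O)}.$$
We call $\O$ \emph{normalized} if $P(\O)=|\O|$, which can always be achieved by a dilation. In this case
$$P(\O)=|\O|=L(\O)\ge4\pi,\qquad T(\O)=\tfrac13L(\O)+\gamma(\O).$$

For $\O\in\SC$ let $\ell(t)$ be the length of $\{z\in\O: d(z,\pa\O)=t\}$. The inequality of Sz.-Nagy (see \cite{Na} and \cite[Theorem 3.6]{BBP2}) states that
\begin{equation}\label{nagy}
\ell(t)\le P(\O)-2\pi t\qquad\text{for a.e. }t\in\big(0,P(\O)/2\pi\big).
\end{equation}
The following bounds, in the spirit of \cite{PW}, show that $\gamma$ measures the first correction to P\'olya's inequality.

\begin{lemm}\label{lem.gamma}
Every $\O\in\SC$ satisfies $\gamma(\O)\ge\pi/3$. For every $L\ge16$ there is a rectangle $\O$ with $L(\O)=L$ and $\gamma(\O)\le16$.
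\end{lemm}

\begin{proof}
Let $\O$ be normalized and $L=L(\O)$. We use $v=\frac12-\frac12(1-d(\cdot,\pa\O))_+^2$ in \eqref{vartor}. By the coarea formula and \eqref{nagy},
$$T(\O)\ge L-2\int_0^1(1-t)^2(L-2\pi t)\,dt=\frac L3+\frac\pi3.$$
For $L\ge16$ there is a normalized rectangle with $L(\O)=L$. Its shorter side $2h$ satisfies $h=1+4h^2/L\le2$. Comparison with the strip gives $T(\O)\le h^2L/3$, so $\gamma(\O)\le(h^2-1)L/3\le16$.
\end{proof}

Our results are the following.
\begin{itemize}
\item[-] If $\O$ is convex and $L(\O)$ is large, there is $\O'\in\SC$ with the same area and perimeter such that $\gamma(\O')\le\gamma(\O)-c$, where $c$ is universal.
\item[-] For $q<1/2$ close to $1/2$,
$$c\,(1/2-q)\le m_{q,convex}-m_{q,0}\le C(1/2-q).$$
In particular no minimizer of $\F_{q,0}$ is convex.
\item[-] The ratio $L(\O)$ is universally bounded on the convex critical points of the functionals $P+bT-a|\cdot|$, $a,b\in\R$.
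\item[-] As $L\to\infty$, the supremum of $|\O|\lambda(\O)$ over convex sets with $L(\O)=L$ is $\frac{\pi^2}4L-\frac{\pi^3}2+o(1)$. Simply connected sets exceed it by at least $1$.
\item[-] At $q=1/2$ there is a gap between $m_{1/2,convex}$ and $m_{1/2,k}$ exactly when $k\ge2$, and then a relaxed minimizer exists.
\end{itemize}

\section{Inner variations of long convex sets}\label{svar}

We denote points by $(x,y)$. Let $\C_M$ be the class of nonempty open convex subsets of $\R\times(-M,M)$, possibly unbounded. In open subsets of a strip, the maximum principle holds for subharmonic functions that are bounded above. Hence every $\O\in\C_M$ has a unique bounded torsion function $u$, obtained by exhaustion. We extend it by zero outside $\O$. It satisfies
\begin{equation}\label{lip}
0\le u\le M^2/2,\qquad |\nabla u|\le M.
\end{equation}
The first bound follows by comparison with the strip. If $d$ is the distance from a supporting line, comparison in $\O\cap\{d<M\}$ gives $u\le Md-d^2/2$ there. Thus $u\le M d(\cdot,\O^c)$, and the maximum principle for $u(\cdot+z)-u$ gives the second bound.

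For $X\in C_c^\infty(\R^2;\R^2)$, with $\tau$ the unit tangent to $\pa\O$, we set
\begin{gather*}
\delta P(\O;X)=\int_{\pa\O}\tau\cdot DX\tau\,d\HH^1,\qquad \delta V(\O;X)=\int_\O\dive X,\\
\delta T(\O;X)=\int_\O\big[(2u-|\nabla u|^2)\dive X+2\nabla u\cdot DX\nabla u\big].
\end{gather*}
These are the usual first variations of $P$, of $V=|\cdot|$ and of $T$ (see \cite{HP}). We need a remainder that does not depend on the length of the set.

\begin{lemm}\label{lem.exp}
Given $X$ and $M$, there are $t_0,C>0$ such that, for every bounded $\O\in\C_M$, every $|t|\le t_0$ and each $Q\in\{P,V,T\}$,
$$|\delta Q(\O;X)|\le C,\qquad \big|Q\big((\mathrm{id}+tX)(\O)\big)-Q(\O)-t\,\delta Q(\O;X)\big|\le Ct^2.$$
\end{lemm}

\begin{proof}
The part of a convex curve lying in a disc of radius $R$ has length at most $2\pi R$. Together with \eqref{lip}, this gives the first bound and the expansions of $P$ and $V$. By a change of variables,
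$$T\big((\mathrm{id}+tX)(\O)\big)=\max_{v\in H^1_0(\O)}\int_\O\big(2j_tv-A_t\nabla v\cdot\nabla v\big),$$
where
$$j_t=1+t\dive X+O(t^2),\qquad A_t=I+t\big((\dive X)I-DX-DX^{\top}\big)+O(t^2),$$
and $j_t=1$, $A_t=I$ outside the support of $X$. For $v=u+z$ the integral equals $T(\O)+t\,\delta T(\O;X)+O(t^2)$ plus
$$2\int_\O\big[(j_t-1)z-(A_t-I)\nabla u\cdot\nabla z\big]-\int_\O A_t\nabla z\cdot\nabla z.$$
This expression vanishes at $z=0$. By \eqref{lip} and the Poincar\'e inequality in the strip, it is at most $C|t|\,\|\nabla z\|_2-\frac12\|\nabla z\|_2^2\le Ct^2$.
\end{proof}

We write $\O_n\to\O$ when $d(\cdot,\O_n)\to d(\cdot,\O)$ locally uniformly.

\begin{lemm}\label{lem.cont}
Let $\O_n,\O\in\C_M$ and $\O_n\to\O$. Then the torsion functions converge locally uniformly, their gradients and the characteristic functions converge a.e., and the measures $\tau\otimes\tau\,\HH^1|_{\pa\O_n}$ converge locally weakly. In particular $\delta Q(\O_n;X)\to\delta Q(\O;X)$ for $Q=P,V,T$.
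\end{lemm}

\begin{proof}
By convexity, compact subsets of $\O$ eventually lie in $\O_n$, and compact subsets of $\R^2\setminus\overline\O$ eventually lie outside $\overline\O_n$. Near a point of $\pa\O$ the boundaries are graphs of uniformly converging convex functions, whose derivatives converge boundedly and a.e. This proves the geometric assertions.

By \eqref{lip} the torsion functions are precompact for locally uniform convergence. Every limit is bounded, vanishes outside $\O$ and solves $-\Delta u=1$ in $\O$, so it is the torsion function of $\O$. Interior estimates give the convergence of the gradients outside $\pa\O$.
\end{proof}

\begin{lemm}\label{lem.long}
Let $\O_n$ be normalized bounded convex sets with $L(\O_n)\to\infty$, and let $u_n$ be their torsion functions. After rigid motions, and along a subsequence:
\begin{enumerate}
\item[(i)] $\O_n\in\C_8$, and $\int_{\pa\O_n}|\tau_2|\,d\HH^1+\int_{\O_n}(\pa_xu_n)^2\le C$;
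\item[(ii)] $\O_n\to\O$, where $\O\in\C_8$ is unbounded and is not a strip of width greater than $1$.
\end{enumerate}
\end{lemm}

\begin{proof}
We omit the index $n$ and place a diameter of $\O$ on $[0,D]\times\{0\}$. Then
$$\O=\{0<x<D,\ -h_-(x)<y<h_+(x)\}$$
with $h_\pm\ge0$ concave. If $W\le D$ is the vertical extent of $\O$, we have
$$DW/2\le|\O|=P(\O)\le2D+2W\le4D.$$
Hence $W\le8$, $\int_{\pa\O}|\tau_2|\le16$, and $2D\le L(\O)\le2D+16$.

Put $h=h_++h_-$. On $[1,D-1]$ we have $|h_\pm'|\le8$ and $\int|h'_\pm|\le16$. We test \eqref{vartor} with $\frac12\zeta(x)(h_+-y)(h_-+y)$, where $\zeta$ is a cutoff supported in $[1,D-1]$ and equal to $1$ on $[2,D-2]$. This gives $T(\O)\ge\frac1{12}\int_0^Dh^3-C$. On each vertical section $\int(2u-u_y^2)\,dy\le h^3/12$, so we also have $T(\O)\le\frac1{12}\int_0^Dh^3-\int_\O u_x^2$. This proves (i).

Since $h\le8$ and $\int_0^Dh\ge2D$, the interval $\{h\ge1\}$ has length at least $D/8$. We translate its left endpoint to $x=0$ and apply the Blaschke selection theorem. The vertical sections of the limit have length at least $1$ for $x>0$ and at most $1$ for $x<0$, which gives (ii).
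\end{proof}

\section{Rigidity of stationary convex sets}\label{srig}

Given $a,b\in\R$, we say that $\O\in\C_M$ is \emph{$(a,b)$-stationary} if $\delta P+b\,\delta T-a\,\delta V$ vanishes at $\O$ for every $X\in C_c^\infty(\R^2;\R^2)$. Equivalently,
\begin{equation}\label{stat}
\int_{\pa\O}\tau\cdot DX\tau\,d\HH^1+\int_\O\sigma:DX=0,
\end{equation}
where
$$\sigma=\big(b(2u-|\nabla u|^2)-a\big)I+2b\,\nabla u\otimes\nabla u.$$
Any smooth field whose support meets $\overline\O$ in a compact set is admissible in \eqref{stat}. For a smooth set with curvature $\kappa$, stationarity means that
$$-\Delta u=1\ \text{ in }\O,\qquad u=0\ \text{ and }\ \kappa+b|\nabla u|^2=a\ \text{ on }\pa\O.$$
For $b>0$ these are the equations of a steady planar drop of ideal fluid with constant vorticity and surface tension.

\begin{theo}\label{theo.liou}
Let $\O\in\C_M$ be unbounded and $(a,b)$-stationary. Then $\O$ is a strip, and its half-width $h$ satisfies $a=bh^2$.
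\end{theo}

\begin{proof}
In the strip $\{|y|<h\}$ we have $u=(h^2-y^2)/2$, $\sigma_{12}=0$ and $\sigma_{22}=bh^2-a$. The fields $X=(0,\chi(x)y)$ then give $a=bh^2$.

Assume that $\O$ is not a strip. We apply an isometry and a dilation, which only change $a$ and $b$, to get
$$\O=\{x>0,\ -h_-(x)<y<h_+(x)\},$$
where $h_\pm$ are concave, nondecreasing and tend to $1$ at infinity. Set
$$\Sigma=\R\times(-1,1),\qquad U=\frac{1-y^2}2,\qquad \eta_\pm=1-h_\pm,\qquad\eta=\eta_++\eta_-.$$
We will find a function of $x$ that is nonpositive by stationarity, but has positive averages by convexity.

\smallskip
\emph{Step 1: the constants $a$ and $b$.} As $s\to\infty$ we have $\O-(s,0)\to\Sigma$. By Lemma \ref{lem.cont}, $\Sigma$ is stationary, so $a=b$. Let $\chi$ be smooth, equal to $1$ for $x\le0$ and to $0$ for $x\ge1$. The field $(\chi(x-s),0)$ is admissible for $\O$. Letting $s\to\infty$ in \eqref{stat}, we obtain
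$$2+\int_{-1}^1\big(b(1-2y^2)-a\big)\,dy=0.$$
Therefore $a=b=3/2$.

\smallskip
\emph{Step 2: the deviation from the strip.} Let $w=U-u$ in $\overline\Sigma$. We have $\O+(s,0)\subset\O\subset\Sigma$ for $s>0$, so $w$ is nonnegative and nonincreasing in $x$. It is harmonic in $\O$ and equals $U$ on $\pa\O$. As $\pa\O$ meets $\Sigma$, it is positive in $\O$. By Lemma \ref{lem.cont}, $\sup_yw(x,y)\to0$ as $x\to\infty$. In $\O$ the diagonal entries of $\sigma$ are
\begin{align}
\sigma_{11}&=-3y^2-3(yw)_y+\tfrac32(w_x^2-w_y^2),\label{s11}\\
\sigma_{22}&=-3w+3yw_y+\tfrac32(w_y^2-w_x^2).\notag
\end{align}
Fix $x_0>3$ such that $h_\pm\ge3/4$ and $w\le1/16$ for $x\ge x_0-3$. If $x\ge x_0$ and $|y|\le1/8$, the disc of radius $1/2$ about $(x,y)$ lies in $\O$. The gradient estimate for positive harmonic functions gives $|\nabla w|\le4w$, whence
\begin{equation}\label{s22}
\sigma_{22}\le-3w+\tfrac32w+24w^2\le0\qquad\text{for }x\ge x_0,\ |y|\le1/8.
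\end{equation}

Fix a smooth even convex function $\psi$ with $\psi(y)=|y|$ for $|y|\ge1/8$, and define
$$N(x)=\int_{-1}^1w\,dy,\qquad K(x)=3\int_{-h_-}^{h_+}y\psi'(y)\,w\,dy.$$
The function $N$ is nonincreasing and tends to zero. Since $0\le y\psi'\le1$, we have $0\le K\le3N$.

\smallskip
\emph{Step 3: a concave function.} For $\chi\in C_c^\infty(x_0,\infty)$ consider
$$X=\big(-\chi'(x)\psi(y),\ \chi(x)\psi'(y)\big).$$
The symmetric part of $DX$ is diagonal, with entries $-\chi''\psi$ and $\chi\psi''$, and the second entry vanishes on $\pa\O$. Hence \eqref{stat} and \eqref{s22} give, in the sense of distributions on $(x_0,\infty)$,
$$G''=\int_{-1/8}^{1/8}\psi''\sigma_{22}\,dy\le0,\qquad\text{where}\quad G=\sum_\pm\frac{h_\pm}{\sqrt{1+(h_\pm')^2}}+\int_{-h_-}^{h_+}\psi\,\sigma_{11}\,dy.$$
We insert \eqref{s11} and integrate by parts in $y$, using $w=U$ at the endpoints. We find that $G$ differs by a constant from
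\begin{equation}\label{defH}
H=\sum_\pm\big(\varphi(h_\pm)-\varphi(1)\big)+K+R,
\end{equation}
where $\varphi(h)=h-\frac32h^2+\frac34h^4$ and
$$R=\sum_\pm h_\pm\bigg(\frac1{\sqrt{1+(h_\pm')^2}}-1\bigg)+\frac32\int_{-h_-}^{h_+}\psi\,(w_x^2-w_y^2)\,dy.$$
In particular $\overline H(s)=\int_s^{s+1}H\,dx$ is concave for $s>x_0$. Since $\varphi'\le1$ on $[0,1]$, we also have
\begin{equation}\label{Hlow}
H\ge K-\eta+R.
\end{equation}

\smallskip
\emph{Step 4: the effect of convexity.} We claim that for all large $s$
\begin{equation}\label{Klow}
K(s)\ge\tfrac54\,\eta(s),\qquad K(s)\ge cN(s).
\end{equation}
Let $p_\pm$ be supporting affine functions of the convex functions $\eta_\pm$ at $s$. They are nonincreasing, and
$$p_\pm(0)=2p_\pm(s/2)-p_\pm(s)\le\theta:=2\eta(s/2).$$
Therefore, at every $(x,y)\in\overline\O$,
$$p_+(x)\le\min\{1-y,\theta\},\qquad p_-(x)\le\min\{1+y,\theta\}.$$
The function
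$$v(x,y)=\frac{1+y}2\,p_+(x)+\frac{1-y}2\,p_-(x)$$
is harmonic. At points of $\overline\O$ with $y\ge0$ it satisfies $v\le U+\theta(1-y)/2\le(1+\theta)U$, and symmetrically for $y\le0$. Since $w=U$ on $\pa\O$, the maximum principle gives $v\le(1+\theta)w$ in $\O$. Consequently
$$(1+\theta)\big(w(s,y)+w(s,-y)\big)\ge\eta(s)\qquad\text{for }0\le y<h_*:=\min\{h_+(s),h_-(s)\},$$
and so
$$K(s)\ge\frac{3}{2(1+\theta)}\Big(h_*^2-\frac1{64}\Big)\eta(s).$$
As $s\to\infty$ the coefficient tends to $189/128>5/4$. This proves the first inequality in \eqref{Klow}.

For the second, we split the integral defining $N(s)$ into three parts. The part inside $\O$ with $|y|\ge1/8$ is at most $\frac83K(s)$. The part with $|y|\le1/8$ is at most a constant times the previous one, by Harnack's inequality. The part outside $\O$ is at most $\eta(s)\le K(s)$.

\smallskip
\emph{Step 5: the remainder.} We show that
\begin{equation}\label{rem}
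\int_s^{s+1}|R|\,dx=o\big(N(s-2)\big)\qquad\text{as }s\to\infty.
\end{equation}
By convexity, monotonicity and \eqref{Klow}, for a.e. $x\ge s-1$ we have
$$\eta_\pm(x)+|\eta_\pm'(x)|\le2\eta(s-2)\le6N(s-2).$$
So the first term of $R$ is $O(N^2(s-2))$. Let $\zeta(y)$ be smooth, equal to $1$ for $y\ge1/2$ and to $0$ for $y\le-1/2$, and put
$$g=\zeta(y)\frac{1-h_+^2(x)}2+(1-\zeta(y))\frac{1-h_-^2(x)}2.$$
For $x\ge s-1$ we have $|g|+|\nabla g|\le CN(s-2)$, and $g=w$ on $\pa\O$. We test $\Delta w=0$ with $w-g$ times the square of a cutoff in $x$, and obtain
\begin{align*}
\int_{\O\cap\{s<x<s+1\}}|\nabla w|^2&\le C\int_{\O\cap\{s-1<x<s+2\}}\big(w^2+g^2+|\nabla g|^2\big)\\
&\le C\Big(\sup_{x\ge s-1}w+N(s-2)\Big)N(s-2).
\end{align*}
This proves \eqref{rem}.

\smallskip
\emph{Step 6: conclusion.} By \eqref{defH} and \eqref{rem}, $\overline H(s)\to0$ as $s\to\infty$. A concave function with this property is nonpositive. On the other hand \eqref{Klow} gives $K-\eta\ge K/5\ge cN$, so by \eqref{Hlow} and \eqref{rem}
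$$\overline H(s)\ge cN(s+1)-o\big(N(s-2)\big).$$
Harnack's inequality along the line $y=0$ gives $N(s)\ge c\,w(s,0)\ge ce^{-Cs}$. Hence the ratio $N(s-2)/N(s+1)$ cannot tend to infinity, and it is bounded along some sequence $s_j\to\infty$. Then $\overline H(s_j)>0$ for large $j$, a contradiction.
\end{proof}

\begin{theo}\label{theo.bdd}
There is a universal constant $L_*$ such that every bounded convex set which is $(a,b)$-stationary for some $a,b\in\R$ satisfies $L(\O)\le L_*$.
\end{theo}

\begin{proof}
Otherwise there are normalized $(a_n,b_n)$-stationary convex sets $\O_n$ with $L_n=L(\O_n)\to\infty$. We place them as in Lemma \ref{lem.long} and write $T_n=T(\O_n)$. By Lemma \ref{lem.gamma} and \eqref{lip} we may assume that $T_n/L_n\to\vartheta\in[1/3,\infty)$. Using the fields $(x,0)$ and $(0,y)$ in \eqref{stat}, together with Lemma \ref{lem.long}(i), we get
$$L_n+O(1)+b_n\big(T_n+O(1)\big)=a_nL_n=O(1)+b_n\big(3T_n+O(1)\big).$$
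Hence $b_n\to1/(2\vartheta)$ and $a_n\to3/2$. By Lemma \ref{lem.cont} the limit set is stationary for these two values. By Theorem \ref{theo.liou} it is a strip of half-width $\sqrt{3\vartheta}\ge1$, which contradicts Lemma \ref{lem.long}(ii).
\end{proof}

\section{Non-convexity of optimal domains}\label{smain}

We can now prove the main result. By Lemma \ref{lem.gamma}, the order of the gain in it cannot be improved.

\begin{theo}\label{theo.gap}
There are $c_0,L_0>0$ with the following property. For every bounded convex open set $\O$ with $L(\O)\ge L_0$, there is $\O'\in\SC$ such that
$$|\O'|=|\O|,\qquad P(\O')=P(\O),\qquad T(\O')\le T(\O)-c_0\frac{|\O|^4}{P^4(\O)}.$$
\end{theo}

\begin{proof}
If not, there are normalized convex sets $\O_n$ with $L_n=L(\O_n)\to\infty$ such that
\begin{equation}\label{almost}
\gamma(E)\ge\gamma(\O_n)-1/n\qquad\text{for every $E\in\SC$ with }L(E)=L_n.
\end{equation}
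By Lemma \ref{lem.gamma} the sequence $\gamma(\O_n)$ is bounded. Set $J=P+\frac32T-\frac32V$, so that $J(\O_n)=\frac32\gamma(\O_n)$.

We will use the following expansions. Suppose that $P(E_n)=L_n+p_n$, $|E_n|=L_n+v_n$ and $T(E_n)=L_n/3+t_n$, with $p_n,v_n,t_n$ bounded. Then
\begin{equation}\label{lin}
\begin{split}
L(E_n)&=L_n+2p_n-v_n+o(1),\\
\gamma(E_n)&=t_n+\tfrac23p_n-v_n+o(1)=\tfrac23J(E_n)+o(1).
\end{split}
\end{equation}

Place the sets as in Lemma \ref{lem.long}, and let $\O$ be their limit. It is unbounded and is not a strip of width $2$, so by Theorem \ref{theo.liou} it is not $(\frac32,\frac32)$-stationary. Choose $X\in C_c^\infty(\R^2;\R^2)$ with $\delta J(\O;X)=-2$. By Lemma \ref{lem.exp} we can fix a small $t>0$ such that $\Psi=\mathrm{id}+tX$ is a diffeomorphism with two properties. For every bounded $E\in\C_8$, it changes each of $P(E)$, $|E|$, $T(E)$ by at most $1$, and
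\begin{equation}\label{decr}
J(\Psi(E))\le J(E)+t\,\delta J(E;X)+t.
\end{equation}

To restore the constraint we stretch the sets horizontally. For $|\mu-1|\le4/L_n$, let $\O_n^\mu$ be the image of $\O_n$ under $(x,y)\mapsto(\mu x,y)$. We have
$$T(\O_n^\mu)=\mu\max_{v\in H^1_0(\O_n)}\int_{\O_n}\big(2\nabla u_n\cdot\nabla v-\mu^{-2}v_x^2-v_y^2\big).$$
Taking $v=u_n$ for a lower bound, and completing the squares for an upper bound, we get
$$(1-\mu^{-2})\int(\pa_xu_n)^2\le\mu^{-1}T(\O_n^\mu)-T(\O_n)\le(\mu^2-1)\int(\pa_xu_n)^2.$$
Moreover $|P(\O_n^\mu)-\mu L_n|\le|\mu-1|\int_{\pa\O_n}|\tau_2|$ and $|\O_n^\mu|=\mu L_n$. Thus Lemma \ref{lem.long}(i) gives, uniformly in $\mu$,
$$Q(\O_n^\mu)=\mu Q(\O_n)+o(1)\quad\text{for }Q=P,V,T,\qquad J(\O_n^\mu)=J(\O_n)+o(1).$$

By \eqref{lin}, the continuous function $\mu\mapsto L(\Psi(\O_n^\mu))$ differs from $\mu L_n$ by at most $3+o(1)$. For large $n$ it therefore takes the value $L_n$ at some $\mu_n$ with $|\mu_n-1|\le4/L_n$. The set $E_n=\Psi(\O_n^{\mu_n})$ belongs to $\SC$. Since $\O_n^{\mu_n}\to\O$, Lemma \ref{lem.cont} and \eqref{decr} give $J(E_n)\le J(\O_n)-t+o(1)$. By \eqref{lin},
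$$\gamma(E_n)\le\gamma(\O_n)-\tfrac23t+o(1),$$
which contradicts \eqref{almost}.
\end{proof}

\begin{coro}\label{coro.gap}
There are $q_0<1/2$ and $c,C>0$ such that, for $q_0<q<1/2$,
$$c\,(1/2-q)\le m_{q,convex}-m_{q,0}\le C(1/2-q).$$
For these values of $q$, no minimizer of $\F_{q,0}$ is convex.
\end{coro}

\begin{proof}
Let $\eps=1/2-q\le1/16$. For $\O\in\SC$ write $L=L(\O)$, $\gamma=\gamma(\O)$ and $z=\eps L$. Then
\begin{equation}\label{Phi}
F_q(\O)=3^{-q}\eps^{-\eps}e^{\eps\Phi(\O)},\qquad\Phi(\O)=\log z+\frac q\eps\log\Big(1+\frac{3\gamma}L\Big).
\end{equation}
Since $3\gamma\ge\pi$ and $L\ge4\pi$, we have $q\log(1+3\gamma/L)\ge\frac7{16}\cdot\frac{4\pi}{5L}\ge1/L$. Hence
$$\Phi(\O)\ge\log z+1/z\ge1.$$
The rectangle of Lemma \ref{lem.gamma} with $L=1/\eps$ has $\Phi\le24$. So the infima of $\Phi$ over $\SC$ and over convex sets both lie in $[1,24]$.

Let $\O$ be convex with $\Phi(\O)\le25$. Then $1/C\le z\le C$, and consequently $\gamma\le C$. For small $\eps$, Theorem \ref{theo.gap} applies and gives $\O'\in\SC$ with
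$$\Phi(\O)-\Phi(\O')\ge\frac q\eps\cdot\frac{3c_0}{L+3\gamma}\ge c.$$
The difference of the two infima therefore lies in $[c,23]$, and the estimate follows from \eqref{Phi}. Finally, a convex set is Lipschitz, so on it $\F_{q,0}=F_q\ge m_{q,convex}>m_{q,0}$.
\end{proof}

\begin{rem}\label{rem.disc}
A restriction on $q$ is necessary, as the method of \cite{PW} shows. For $\O\in\SC$ let $S(t)=\int_0^t\ell$. By \eqref{nagy} we have $\ell^2\le P^2(\O)-4\pi S$. Testing \eqref{vartor} with the best multiple of $S(d(\cdot,\pa\O))$ gives
$$\frac{T(\O)}{|\O|^2}\ge\frac1{4(L(\O)-2\pi)}\ge\frac{2\pi}{L^2(\O)},$$
with equality for discs. Thus $F_q(\O)\ge(2\pi)^qL(\O)^{1/2-2q}$, and for $q\le1/4$ the disc is optimal in both classes.
\end{rem}

We turn to the eigenvalue. Let $\Lambda_{convex}(L)$ and $\Lambda_0(L)$ be the suprema of $|\O|\lambda(\O)$ under the constraint $L(\O)=L$, over convex sets and over $\SC$ respectively. They describe the upper boundaries of the two Blaschke--Santal\'o diagrams.

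\begin{theo}\label{theo.eig}
As $L\to\infty$,
$$\Lambda_{convex}(L)=\frac{\pi^2}4L-\frac{\pi^3}2+O(L^{-1/3}),\qquad
\Lambda_0(L)\ge\frac{\pi^2}4L-\frac{\pi^3}2+\frac{\pi^2}8-O(L^{-1}).$$
In particular $1\le\Lambda_0(L)-\Lambda_{convex}(L)\le C$ for all large $L$.
\end{theo}

\begin{proof}
With $e=P(\O)-|\O|$ we have the identity
\begin{equation}\label{ident}
|\O|\lambda(\O)-\frac{\pi^2}4L(\O)=|\O|\Big(\lambda(\O)-\frac{\pi^2}4\Big)-\frac{\pi^2}2e-\frac{\pi^2e^2}{4|\O|}.
\end{equation}
The convex hull of two unit discs has $e=\pi$ and $\lambda\ge\pi^2/4$. This gives the lower bound for $\Lambda_{convex}$.

Now let $\O$ be convex, with minimal width $2$ in the vertical direction and with horizontal projection $(0,D)$. Since the width is minimal, $\overline\O$ contains a vertical segment of length $2$. After a reflection, this segment lies at some $x_0\le D/2$. We have
$$D\le|\O|\le2D\le P(\O)\le2D+4,$$
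so $D$ is comparable with $L(\O)$. The inradius is at most $1$, and integrating \eqref{nagy} over $(0,1)$ gives $e\ge\pi$.

Let $2-\eta(x)$ be the length of the vertical section of $\overline\O$ at $x$. The function $\eta$ is convex and nonnegative, it vanishes at $x_0$, and $\int_0^D\eta=2D-|\O|\le e$. Put $s=D^{2/3}$, and assume $D$ so large that $s\le D/4$. For $s\le t\le D/2$ we have $\eta(x_0+t)\ge\eta(x_0+s)\,t/s$. Integrating in $t$, we find
$$\eta(x_0+s)\le11\,e\,D^{-4/3}.$$
Since $e\le D+4$, this is at most $1$ for large $D$. By convexity $\O$ contains a rectangle with sides $s$ and $2-\eta(x_0+s)$, so
$$\lambda(\O)\le\frac{\pi^2}{(2-\eta(x_0+s))^2}+\frac{\pi^2}{s^2}\le\frac{\pi^2}4+CeD^{-4/3}.$$
The right-hand side of \eqref{ident} is then at most $-e(\pi^2/2-CD^{-1/3})$. As $e\ge\pi$, the expansion of $\Lambda_{convex}$ follows.

For the simply connected class let $r=9/8$ and $\O=\{0<x<D,\ |y|<h(x)\}$, where $h(D-x)=h(x)$ and
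$$h(x)=\begin{cases}\sqrt{r^2-(r-x)^2}&\text{if }0<x\le r,\\ r-(x-r)/8&\text{if }r\le x\le r+1,\\ 1&\text{if }r+1\le x\le D/2.\end{cases}$$
Then $\O\in\SC$, and $e$ is a constant independent of $D$:
$$\frac e2=\pi r-\frac{\pi r^2}2+2\sqrt{1+\frac1{64}}-\frac{17}8\le\frac\pi2\Big(1-\frac1{64}\Big)+\frac1{64}-\frac18<\frac\pi2-\frac18.$$

We claim that $\lambda(\O)\ge\pi^2/4$. The argument is the one behind Bargmann's criterion for the absence of bound states \cite{Ba}. Let $v\in C_c^\infty(\O)$, $\O_1=\O\cap\{x<D/2\}$ and $f(x)=\int v^2dy$. For $x<D/2$ we have
$$f(x)\le x\int_{\O_1}v_x^2,\qquad\int v_y^2\,dy\ge\frac{\pi^2}{4h^2}f\ge\Big(\frac{\pi^2}4-\frac{\pi^2}2(h-1)_+\Big)f.$$
Therefore
$$\int_{\O_1}\Big(|\nabla v|^2-\frac{\pi^2}4v^2\Big)\ge\Big(1-\frac{\pi^2}2\int_0^{D/2}x(h-1)_+\,dx\Big)\int_{\O_1}v_x^2.$$
On the circular part, $h>1$ only on an interval of length $\sqrt{17}/8<5/8$. Hence
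$$\int_0^{D/2}x(h-1)_+\,dx\le\frac98\cdot\frac18\cdot\frac58+\frac18\Big(\frac9{16}+\frac16\Big)<\frac15<\frac2{\pi^2}.$$
The same estimate holds on the other half of $\O$, and the claim follows.

Every large value of $L(\O)$ is reached for some $D$, so \eqref{ident} gives the lower bound for $\Lambda_0$. The last assertion follows from $\pi^2/8>1$ and \eqref{polya}.
\end{proof}

We end with the exponent $q=1/2$. By \cite{BBP2} we have $m_{1/2,convex}=m_{1/2,0}=m_{1/2,1}=3^{-1/2}$. A second hole changes the value, and this restores compactness.

\begin{prop}\label{prop.two}
For every $k\ge2$ we have $m_{1/2,k}<3^{-1/2}$, and $\F_{1/2,k}$ has a minimizer in $\A_k$.
\end{prop}

\begin{proof}
The annulus with radii $R\pm1$ has perimeter and area equal to $L=4\pi R$. Its torsional rigidity is
$$\pi\Big(R^3+R-\frac{R^2}{\operatorname{artanh}(1/R)}\Big)=\frac L3+O(L^{-1}).$$
Remove a closed disc of radius $r\le1/2$ centered at a point $z_0$ of the middle circle, and call the resulting set $\O\in\A_2$. The difference of the two torsion functions is nonnegative, is harmonic in $\O$, and is at least $3/16$ on $\pa B_r(z_0)$. So in $B_1(z_0)\setminus B_r(z_0)$ it is at least $\frac3{16}\log|z-z_0|/\log r$, and the rigidity decreases by at least $c/|\log r|$. Hence
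$$3F_{1/2}^2(\O)\le1+\frac1L\Big(4\pi r+3\pi r^2-\frac{3c}{|\log r|}\Big)+O(L^{-2}).$$
This is smaller than $1$ if we take first $r$ small and then $R$ large.

The existence proof in \cite[Theorem 5.9]{BBP2} uses the assumption $q<1/2$ only at one point. It is needed to bound from below the inradii $\rho_n$ of a minimizing sequence with $P(\O_n)=\HH^1(\pa\O_n)=1$. For such a sequence, \cite[Theorem 5.1]{BBP2} gives
$$F_{1/2}(\O_n)\ge\frac{3^{-1/2}}{1+2\pi(k-1)\rho_n}.$$
Since $m_{1/2,k}<3^{-1/2}$, we get $\liminf_n\rho_n>0$, and the same proof yields a minimizer.
\end{proof}

\section{Conclusions}\label{sconc}

Convex and simply connected sets share the constants in \eqref{polya}, but they differ at the next order. So the relaxed problem of \cite{BBP2} cannot be reduced to the convex one, even when no holes are allowed. The question raised in \cite{BBP2}, whether the relaxed minimizers are regular or at least free of fractures, is not settled here. Corollary \ref{coro.gap} shows that near $q=1/2$ it cannot be settled by proving convexity.

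The constants $c_0$, $L_0$ and $q_0$ come from a compactness argument and are not explicit. By Remark \ref{rem.disc} we have $q_0\ge1/4$, and it would be interesting to locate the exponent at which convexity is lost.

A formal computation, which is not used above, suggests what the optimal sets look like. If the equation $\kappa=\frac32(1-|\nabla u|^2)$ is linearized about the strip, a symmetric perturbation proportional to $e^{-\mu x}$ must satisfy $\mu^2=3+3\mu\tan\mu$. This equation has no root in $[0,\pi/2)$, and numerically it has complex roots near $0.9\pm1.7i$. We therefore conjecture that the minimizers are bars with enlarged ends, whose width has damped oscillations, and that the number of their inflection points tends to infinity as $q\to1/2$.

\end{document}
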